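# On the Failure of the Classical Method of Multipliers with Local Descent under the Enlarged Mangasarian-Fromovitz Constraint Qualification

Claude

*Autonomous unpublished manuscript*

## Abstract

Guddat, Guerra and Nowack concluded from a study of embeddings that, under the Enlarged Mangasarian-Fromovitz Constraint Qualification (EnMFCQ), penalty methods are successful for more problems than the Lagrange multiplier method. We ask whether this is true of the multiplier iteration itself. We use no safeguards, and we solve each subproblem to stationarity within the connected component of the level set of the current iterate. For every choice of the penalty parameters we construct a problem satisfying the EnMFCQ on which this method, started with zero multipliers, stays away from the feasible set for every starting point and every choice of subproblem solutions. The problem differs from a convex one only where constraints are strictly satisfied, and the failure survives small $C^1$-perturbations. We also show that, if the penalty parameter is multiplied by $\gamma$ in every iteration, the level components can stay away from the feasible set forever if and only if $\gamma^3<\gamma+1$.

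## 1 Introduction

We consider the problem

$$(P)\qquad \min\{f(x)\mid x\in M\},\qquad M:=\{x\in\mathbb R^n\mid h_i(x)=0,\ i\in I,\ g_j(x)\le 0,\ j\in J\},$$

with finite index sets and $C^1$-data, under the following assumptions.

- **(B1)** $M$ is non-empty and lies in the interior of a closed ball $E$ with centre $x^c$.
- **(B2)** (EnMFCQ, cf. [7, 8]) For each $x\in E$ the gradients $Dh_i(x)$ are linearly independent, and there is a $\xi$ with
$$h(x)+Dh(x)\xi=0,\qquad g_j(x)+Dg_j(x)\xi<0\quad\text{for } j\in J_+(x):=\{j\mid g_j(x)\ge0\},$$
and with $(x-x^c)^T\xi<0$ if $x\in\partial E$.

In [8] it is shown that, under the EnMFCQ and a regularity assumption, the penalty embedding has a curve of stationary points leading to $(P)$, whereas the multiplier embedding need not have one. This leads the authors to the thesis that the multiplier method is successful for a smaller class of problems. Their argument concerns an embedding in which the multipliers are variables of a minimization problem. We ask: *can the iteration of Hestenes, Powell and Rockafellar [9, 11, 12] itself fail under the EnMFCQ, even when its subproblems are solved by descent from the previous iterate?*

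For a vector of *shifts* $\theta=(\theta_I,\theta_J)$ with $\theta_J\ge0$ put

$$Y(x,\theta):=\big(\theta_I+h(x),\,(\theta_J+g(x))^+\big),\qquad Q(x,\theta):=|Y(x,\theta)|^2 .$$

Let $\gamma>1$, $\tau\in[0,1)$, $c_0>0$, $x^0\in E$ and multipliers $y^0=(\lambda^0,\mu^0)$ with $\mu^0\ge 0$ be given. The method reads as follows (cf. [1, 4, 10]).

- **(M1)** Put $\theta^k:=y^k/c_k$ and $L_k:=f+\frac{c_k}{2}Q(\cdot,\theta^k)$. Let $C_k$ be the connected component of $\{x\in E\mid L_k(x)\le L_k(x^k)\}$ containing $x^k$. Choose a stationary point $x^{k+1}\in C_k$ of $L_k$ on $E$.
- **(M2)** Put $y^{k+1}:=c_kY(x^{k+1},\theta^k)$ and $V_{k+1}:=\|Y(x^{k+1},\theta^k)-\theta^k\|_\infty$.
- **(M3)** If $V_{k+1}<\tau V_k$ (the test is *passed*), put $c_{k+1}:=c_k$. Otherwise put $c_{k+1}:=\gamma c_k$.

Here $V_0:=\infty$, and for $\tau=0$ the test is never passed. Step (M1) is always possible, for instance by minimizing $L_k$ over $C_k$. A sequence generated in this way is called a *run*. It is *successful* if all its accumulation points are stationary points of $(P)$.

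We call $(P)$ *convex where violated* if $f$ is convex, $h$ is affine with full rank, and there are $\eta>0$ and convex functions $\bar g_j$ such that

- $g_j\le\bar g_j$, with equality wherever $\bar g_j\ge-\eta$;
- $h(x^\circ)=0$ and $\bar g(x^\circ)<0$ for some $x^\circ$.

Then $g^+=\bar g^+$. Hence $(P)$ has the feasible set and the penalty functions of a convex problem, and (B1) implies (B2) with $\xi=x^\circ-x$.

**Theorem 1.1** *Let $\gamma>1$, $\tau\in[0,1)$ and $c_0>0$. There is a problem with $C^\infty$-data, a linear objective and one equality constraint which satisfies (B1) and (B2), is convex where violated, and has the following property. For $y^0=0$ and every $x^0\in E$, every run satisfies $c_k\to\infty$ and*

$$\max_j g_j(x^k)\ge 1/200\qquad\text{for all }k\ge1 .$$

*This property is shared by all data sufficiently close to $(f,h,g)$ in $C^1(E)$.*

Under the EnMFCQ, every component of every level set of $Q(\cdot,0)$ meets $M$ (Lemma 2.4). Shifts can destroy this property. Whether they can do so forever is decided by the plastic number $\rho=1.3247\ldots$, the real root of $\rho^3=\rho+1$.

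**Theorem 1.2** *Let $\tau=0$, i.e., $c_k=\gamma^kc_0$.*

- *(i) Let $\gamma\ge\rho$ and assume (B1), (B2). Then every run is successful or satisfies $C_k\cap M\neq\emptyset$ for infinitely many $k$.*
- *(ii) Let $1<\gamma<\rho$. Then there are a problem satisfying (B1), (B2), with $f=0$, $I=\emptyset$ and convex where violated, and initial data $(x^0,y^0)$ such that in every run the sets $C_k$ keep a fixed positive distance from $M$.*

**Remark 1.3** (Earlier work) Safeguarded methods, in which the multipliers entering (M1) are kept bounded, are successful under (B1), (B2); see [4, 10], and [2] for safeguards that may grow. For unsafeguarded methods see [1, 3, 10].

The closest result is the example of Kanzow and Steck [10]. There, suitably selected local minimizers accumulate at the infeasible point $0$ of the constraint $1-x^3\le0$. The gradient vanishes at this point, so the EnMFCQ is violated. An oscillation between two branches of local minimizers also appears in [5], for complementarity constraints. In Theorem 1.1 the EnMFCQ holds, no accumulation point is feasible, and neither the starting point nor the subproblem solutions have to be selected. In this respect the result resembles the counterexample of Wächter and Biegler [13] for interior point methods. We know of no predecessor of Theorem 1.2. Another multiplier embedding is studied in [6]. □

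## 2 Theoretical background

In this section we assume (B1), (B2) and write $\Psi:=(h,g)$. With the normal cone $N_E$, stationarity in (M1) means

$$-\big(Df(x^{k+1})^T+D\Psi(x^{k+1})^Ty^{k+1}\big)\in N_E(x^{k+1}).\tag{2.1}$$

A run with bounded multipliers is successful. Indeed, $V_{k+1}=\|y^{k+1}-y^k\|_\infty/c_k$ tends to $0$ if $c_k\to\infty$, and otherwise it does so by (M3). This gives feasibility and complementarity in the limit, and we can pass to the limit in (2.1). The next two lemmas are standard.

**Lemma 2.1** *Let $x\in E$ and $y=(\lambda,\mu)$ with $\mu\ge0$, $\mu_j=0$ for $j\notin J_+(x)$, $\lambda^Th(x)\ge0$ and $-D\Psi(x)^Ty\in N_E(x)$. Then $y=0$.*

**Proof.** We have $D\Psi^Ty+\nu(x-x^c)=0$ with $\nu\ge0$, and $\nu=0$ in the interior of $E$. Multiplication by $\xi$ gives a vanishing sum of non-positive terms, so $\mu=0$ and $\nu=0$. Linear independence gives $\lambda=0$. □

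**Lemma 2.2** *A run with $c_k\to\infty$ and $\liminf|\theta^k|=0$ is successful.*

**Proof.** There are $\varepsilon,K>0$ such that $c|Y(x,\theta)|\le K$ whenever $|\theta|\le\varepsilon$ and $x$ is stationary for $f+\frac c2Q(\cdot,\theta)$ on $E$. Otherwise we find sequences with $\theta\to0$, $c|Y|\to\infty$, $x\to\bar x$ and $Y/|Y|\to\bar y$. Eventually $Y_j=0$ if $g_j(\bar x)<0$, and $Y_i$ has the sign of $h_i(\bar x)$ if this is not zero. So $\bar y$ contradicts Lemma 2.1.

Now choose $k$ with $|\theta^k|\le\varepsilon$ and $c_k\ge K/\varepsilon$. By induction, $|y^l|\le K$ for all $l>k$. □

The same estimate shows that the quadratic penalty method ($\theta=0$, $c_k\to\infty$) is successful. For the multiplier method, a small change in (B2) suffices.

**Proposition 2.3** *If (B2) holds with $J$ in place of $J_+(x)$, then every run is successful, for every objective.*

**Proof.** There is a $K$ such that (2.1) and $|y^{k+1}|\ge K$ imply $\Psi(x^{k+1})^Ty^{k+1}<0$. Otherwise a normalized limit $\bar y$ satisfies $\bar y^T\Psi\ge0$ and $D\Psi^T\bar y+\nu(\bar x-x^c)=0$ at some $\bar x\in E$. Then

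$$\bar y^T(\Psi+D\Psi\,\xi)+\nu(\bar x-x^c)^T\xi\ge0,$$

which forces $\bar y=0$ as in Lemma 2.1. Since $|y^{k+1}|^2=(y^{k+1})^T(y^k+c_k\Psi(x^{k+1}))$, we obtain $|y^{k+1}|\le\max\{K,|y^k|\}$. □

The last lemma uses an embedding of the kind considered in [7].

**Lemma 2.4** *Every $x\in E$ lies in a connected set $Z\subseteq E$ which meets $M$ and in which each point $x'$ satisfies $h(x')=th(x)$ and $g(x')\le tg^+(x)$ for some $t\in[0,1]$.*

**Proof.** Consider the compact set of all pairs $(x',t)\in E\times[0,1]$ with these properties. Minimize $t$ over the component of $(x,1)$. Suppose the minimum is attained at $(x',t)$ with $t>0$, and take $\xi$ from (B2) at $x'$. Active inequalities have indices in $J_+(x')$, so $(\xi,-t)$ is a Mangasarian-Fromovitz vector for this system. The implicit function theorem gives a feasible curve along which $t$ decreases, a contradiction. Let $Z$ be the projection of the component. □

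## 3 On level components and valleys

**Proof of Theorem 1.2(i).** Suppose that $C_k\cap M=\emptyset$ for all large $k$. The shifts are bounded, because $\gamma\theta^{k+1}=Y(x^{k+1},\theta^k)$.

Take the set $Z$ of Lemma 2.4 for $x^{k+1}$. On $Z$ we have $|Y_l(\cdot,\theta^k)|\le\max\{|\theta^k_l|,\gamma|\theta_l^{k+1}|\}$ for every constraint $l$. Moreover,

$$Y_l(x^k,\theta^k)=\langle(\gamma+1)\theta_l^k-\theta^{k-1}_l\rangle,$$

where $\langle t\rangle:=t$ for equalities and $\langle t\rangle:=t^+$ for inequalities. Since $Z\not\subseteq C_k$, it contains a point with $L_k>L_k(x^k)$. Hence

$$\sum_l\max\{(\theta_l^k)^2,\gamma^2(\theta_l^{k+1})^2\}\ \ge\ \sum_l\langle(\gamma+1)\theta_l^k-\theta^{k-1}_l\rangle^2-\frac{4\max_E|f|}{c_k}.\tag{3.1}$$

We add a telescoping term, a storage function in the sense of [14]:

$$S(a,b):=\gamma(a^2-b^2)-\max\{a^2,\gamma^2b^2\}+\langle(\gamma+1)b-a\rangle^2 .$$

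Summation of (3.1) shows that the partial sums of $\sum_k\sum_lS(\theta^k_l,\theta_l^{k+1})$ are bounded above. Put $\Delta:=\gamma^2+\gamma+1$ and $\beta:=(\gamma+1)/\Delta\in(0,1)$. If the positive part does not truncate, then

$$S(a,b)=\begin{cases}(\gamma+1)(a-b)^2,&\gamma|b|\ge|a|,\\[2pt] \Delta(b-\beta a)^2+\dfrac{\gamma^3-\gamma-1}{\Delta}\,a^2,&\gamma|b|<|a|.\end{cases}\tag{3.2}$$

If it truncates, then $0\le(\gamma+1)b<a$ and $S=(\gamma-1)a^2-\gamma b^2\ge(\gamma-\frac54)a^2>0$.

Thus $S\ge0$ for $\gamma\ge\rho$, and $S=0$ only if $b\in\{a,\beta a\}$. In particular $S(\theta_l^k,\theta_l^{k+1})\to0$. Choose $k_i\to\infty$ such that $\theta^{k_i+r}\to\bar\theta^{\,r}$ for each $r\ge0$. Then $\bar\theta_l^{\,r+1}\in\{\bar\theta_l^{\,r},\beta\bar\theta_l^{\,r}\}$, so $\bar\theta^{\,r}$ converges to some $\bar\theta$. A diagonal subsequence satisfies $\theta^k\to\bar\theta$, $\theta^{k+1}\to\bar\theta$ and $x^{k+1}\to\bar x$.

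It follows that $h(\bar x)=(\gamma-1)\bar\theta_I$, and $g_j(\bar x)>0$ whenever $\bar\theta_j>0$. By (2.1), $-D\Psi(\bar x)^T\bar\theta\in N_E(\bar x)$. Lemma 2.1 gives $\bar\theta=0$, and the run is successful by Lemma 2.2. □

Both examples rest on one observation. The EnMFCQ does not restrict $g_j$ where $g_j<0$, but a positive shift makes these values visible. So we may dig a narrow valley there.

Fix $\eta>0$ and a smooth convex function $\omega$ with $\omega(t)=t^+$ for $|t|\ge\eta$. The smoothed maximum $s\vee t:=t+\omega(s-t)$ is convex and non-decreasing in both arguments. It is at least $\max\{s,t\}$, with equality for $|s-t|\ge\eta$. Put $\varphi(t):=t\vee(-3\eta)$. Choose a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi(0)=0$, $\chi'>0$ on $[0,1)$ and $\chi=1$ on $[1,\infty)$.

Let $G:\mathbb R\to\mathbb R^d$ be a Lipschitz, piecewise $C^1$ *profile*, and let $G^\delta$ be its mollification at scale $\delta$. For $X=(z,u)\in\mathbb R^d\times\mathbb R$ define

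$$\sigma(X):=\chi\big(|z-G^\delta(u)|^2/\delta^2\big),\qquad g_j(X):=z_j+\sigma(X)\,(\varphi(z_j)-z_j).\tag{3.3}$$

Then $z_j\le g_j\le\bar g_j:=\varphi(z_j)$, with equality throughout if $z_j\ge-2\eta$. In particular,

$$(\theta_j+g_j)^+=(\theta_j+\bar g_j)^+\qquad\text{if }\theta_j\le\eta.\tag{3.4}$$

Let $\mathcal T[u_0,u_1]:=\{X\mid |z-G^\delta(u)|\le\delta,\ u_0\le u\le u_1\}$. The heights of the floor and of the rim of this valley are

$$q(u):=\sum_j\big((\theta_j+G_j(u))^+\big)^2,\qquad r(u):=\sum_j\big((\theta_j+\varphi(G_j(u)))^+\big)^2 .$$

**Lemma 3.1** *Let $\theta\ge0$, $\ell\in\mathbb R$ and $u_0<u_*<u_1$ satisfy:*

- *(V1) the one-sided derivatives of $q$ are negative within $[u_0,u_*]$ and positive within $[u_*,u_1]$;*
- *(V2) $q(u_0)>\ell$, $q(u_1)>\ell$, and $r>\ell$ on $[u_0,u_1]$;*
- *(V3) for each $j$, either $\theta_j\le\eta$, or $\theta_j+G_j>0$ on $[u_0,u_1]$.*

*Let $\delta\to0$ and $\theta^\delta\to\theta$. Then eventually $Q(\cdot,\theta^\delta)>\ell$ on the boundary of $\mathcal T[u_0,u_1]$. Any critical points of $Q(\cdot,\theta^\delta)$ in $\mathcal T[u_0,u_1]$ with values at most $\ell$ satisfy $u\to u_*$ and $\sigma\to0$, and hence $g\to G(u_*)$.*

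**Proof.** In the tube we have $z=G(u)+O(\delta)$. So $Q\ge q(u)-o(1)$, and $Q=r(u)+o(1)$ where $\sigma\to1$. This proves the first claim.

Along a subsequence of the critical points let $u\to\bar u$ and $\sigma\to\bar\sigma$. Then $q(\bar u)\le\ell<r(\bar u)$ and $\bar\sigma<1$. By (V3), some $j$ satisfies $-\theta_j<G_j(\bar u)<\varphi(G_j(\bar u))$. Thus the sum in

$$0=D_zQ=O(1)+2\Big(\sum_jY_j\,(\varphi(z_j)-z_j)\Big)D_z\sigma$$

has a positive limit. If $\bar\sigma>0$, then $|D_z\sigma|\to\infty$, which is impossible. Hence $\bar\sigma=0$.

The derivative of $\sigma$ in the direction $((G^\delta)'(u),1)$ vanishes. Therefore

$$\sum_jY_j\,(1-\sigma+\sigma\varphi'(z_j))\,(G_j^\delta)'(u)=0 .$$

The vectors $(G^\delta)'(u)$ accumulate on the segment between $G'(\bar u-)$ and $G'(\bar u+)$. So $0$ lies between $q'(\bar u-)$ and $q'(\bar u+)$, and (V1) gives $\bar u=u_*$. □

## 4 Two examples

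### Example 4.1 (Proof of Theorem 1.2(ii))

Let $1<\gamma<\rho$ and take $\beta$ as in (3.2), so that $1/(\gamma+1)<\beta<1/\gamma$. We construct an $N$-periodic profile in three blocks, together with shifts $\bar\theta^k$ satisfying

$$\gamma\bar\theta^{k+1}=\bar\theta^k+G(k+1).\tag{4.1}$$

*First block.* Put $\vartheta_i:=\beta+(1-\beta)i/(N-1)$ for $0\le i\le N-1$, extended periodically. Let $\Gamma$ be periodic with $\Gamma(i)=\gamma\vartheta_i-\vartheta_{i-1}$, constant on $[-\frac12,\frac12]$ and linear between the remaining nodes. Then $\Gamma(0)=\gamma\beta-1<0$, and $\Gamma(i)>0$ for $i\not\equiv0$.

Coordinate $j\in\mathbb Z/N$ has the profile $\Gamma(u-j)$ and the shifts $\vartheta_{k-j}$. Their sum is always positive. For $k=0$ let $q_1$ be the contribution of this block to $q$, and put

$$W(u):=\sum_j\big(\vartheta_{-j}+\Gamma(u-j)^+\big)^2-q_1(u).$$

Some coordinate is negative for every $u$, so $W>0$. Furthermore, $W(1)=1-\gamma^2\beta^2$ and

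$$D:=q_1(0)-q_1(1)=(\gamma+1)\sum_i(\vartheta_i-\vartheta_{i-1})^2=(\gamma+1)(1-\beta)^2\frac N{N-1}.$$

Since $1-\gamma^2\beta^2-(\gamma+1)(1-\beta)^2=(\gamma+1-\gamma^3)/\Delta>0$, we can fix $N\ge4$ with $D<W(1)$. Choose a smooth $\phi$ on $[0,1]$ with $\phi'>0$, $\phi(0)=0$, $\phi(1)=D$ and $\phi<W$. Let $A$ be the $1$-periodic function with $q_1+A=q_1(0)-\phi$ on $[0,1]$. It vanishes at the integers.

Let $\alpha$ be $N$-periodic, equal to $\Lambda\operatorname{dist}(u,\mathbb Z)$ on $[-1,0]\cup[1,2]$ and zero on the rest of a period. For large $\Lambda$, the function $\hat q:=q_1+A+\alpha$ has negative derivatives within $[-\frac12,1]$ and positive ones within $[1,\frac32]$, and

$$\hat q(\tfrac32)>\hat q(0),\qquad \hat q+W>\hat q(0)\ \text{ on }[-\tfrac12,\tfrac32].\tag{4.2}$$

The other two blocks serve to add $\alpha$ and $A$ to $q_1$.

*Second block.* Put $\pi_i:=1+\varepsilon$ for $i\equiv0$ and $\pi_i:=1$ otherwise. Let $H_0$ interpolate the values $\gamma\pi_i-\pi_{i-1}$ linearly, and put $H:=H_0+\alpha/(2\varepsilon)$. This is positive for small $\varepsilon$. Coordinate $j\in\mathbb Z/N$ has the profile $H(u-j)$ and the shifts $\pi_{k-j}$. For $k=0$ the block contributes

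$$\Sigma(u)+\alpha(u)+2\varepsilon H_0(u)+\text{const},\qquad \Sigma(u):=\sum_j(1+H(u-j))^2 .$$

Here $\Sigma$ is $1$-periodic and $2\varepsilon H_0$ has Lipschitz constant $O(\varepsilon^2)$.

*Third block.* One more coordinate has the constant shift $b$ and the profile $Z$ defined by

$$(b+Z(u))^2=\gamma^2b^2+\Sigma(0)-\Sigma(u)+A(u).$$

For large $b$ we have $Z>0$, and $Z=(\gamma-1)b$ at the integers.

Now (4.1) holds. For $k=0$ we have $q=\hat q+2\varepsilon H_0+\text{const}$ and $r=q+W+O(\eta)$. Choose $\varepsilon$ small, then $b$ large, then $\eta$ small. By (4.2), conditions (V1)–(V3) hold on $[-\frac12,\frac32]$ with $u_*=1$ and some $\ell>q(0)$. By cyclic symmetry and continuity, they hold on $[k-\frac12,k+\frac32]$ with $u_*=k+1$ whenever $|\theta-\bar\theta^k|\le\varepsilon_0$, for some $\varepsilon_0>0$.

To close the valley, let $2\pi u/N$ be the polar angle in a plane. The radius minus $2$ is treated as one more coordinate of $z$, with constant profile $-1$ and no constraint. We take $f=0$, the constraints (3.3), and one ball constraint which is inactive on the valley and has multiplier zero. This problem is convex where violated and satisfies (B1) for a larger ball $E$.

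Call $(X,\theta)$ *$k$-good* if

$$X\in\mathcal T[k-\tfrac12,k+\tfrac32],\qquad|\theta-\bar\theta^k|\le\varepsilon_0,\qquad|g(X)-G(k)|\le(\gamma-1)\varepsilon_0 .$$

After decreasing $\varepsilon_0$, this implies $Q(X,\theta)\le\ell$. By Lemma 3.1 and compactness, for small $\delta$ the level component of a $k$-good pair lies in the tube, and each of its stationary points has $u$ close to $k+1$ and $|g-G(k+1)|\le(\gamma-1)\varepsilon_0$. By (4.1) the next pair is $(k+1)$-good.

Start at $(G^\delta(0),0)$ with $y^0=c_0\bar\theta^0$. Then all $C_k$ lie in the tube, where the constraint of the third block is uniformly violated. □

### Example 4.2 (Proof of Theorem 1.1)

For $\gamma\ge\rho$ and $\tau=0$, Theorem 1.2(i) shows that the iterates cannot be enclosed forever. We let them travel along a valley in which the violation grows. At its end, two cone-shaped constraints return them to the entrance.

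**Step 1: The profile.** Put $\gamma_*:=1$ if $\tau>0$ and $\gamma_*:=\gamma$ if $\tau=0$. Let $\gamma_k:=\gamma_*$ for $k\le3$ and $\gamma_k:=\gamma$ for $k\ge4$. For a large integer $N$ put $p_1=a_0:=1/100$, $\eta:=10^{-4}\gamma^{-2}$, $\varepsilon:=2^{-N}\eta^2$ and, for $k\ge1$,

$$a_k:=\frac{p_k}{\gamma_k},\qquad b_{k-1}:=\frac{a_{k-1}-5\eta}{\gamma_k},\qquad p_{k+1}:=\sqrt{(a_k+p_k)^2-(a_k-5\eta+\varepsilon)^2}.$$

Then $\sqrt{1+2/\gamma}\,p_k\le p_{k+1}\le2p_k$, $b_k\ge95\eta$, and $a_k\varepsilon\le\eta^2$ for $k\le N$. Write $a:=a_N$, $a_S:=a$ and $a_B:=a^{2/3}$.

We define $G=(G_0,\dots,G_N,G_B)$, with $G_B\equiv-2a_B$. For $1\le k\le N-1$ and $u\in[3k+1,3k+2]$, the point $(a_k+G_k,G_{k+1})$ runs with constant speed along the circle about $0$, in the first quadrant, from $(a_k+p_k,0)$ to $(a_k-5\eta+\varepsilon,p_{k+1})$. Elsewhere $G_j$ is linear between the following nodes, and constant before the first and after the last one.

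- $G_0(1)=-\eta$ and $G_1(4)=p_1$.
- For $2\le j\le N$: $G_j(3j-3)=-\eta$ (but $-2a$ if $j=N$), $G_j(3j-2)=0$, and $G_j(3j-1)=G_j(3j+1)=p_j$.
- For $0\le j\le N-2$: $G_j(3j+2)=-5\eta+\varepsilon$, $G_j(3j+5)=-5\eta-2\varepsilon$, $G_j(3j+6)=-b_j+\frac\eta2$, and $G_j(3j+7)=-\eta$.
- $G_{N-1}(3N-1)=-5\eta+\varepsilon$, $G_{N-1}(3N)=-a_{N-1}+\frac\eta2$, and $G_{N-1}(3N+1)=-\eta$.

Note that $|G'|\le\frac14$ on $[0,8]$.

**Step 2: The problem.** Choose $\nu\in(0,\frac18]$ with $1-\nu\ne\tau\gamma$, and with $\nu\le\tau/4$ if $\tau>0$. Put $\hat\gamma:=1$ if $1-\nu<\tau\gamma$, and $\hat\gamma:=\gamma$ otherwise. Let $T(t)$ be the point with $z_0=ta_0$, $z_B=ta_B$, $z_N=-2a$, all other $z_j=-\eta$, and $u=0$. Put

$$T_S:=T(\gamma_*),\qquad T_N:=T(\hat\gamma),\qquad T_B:=(G^\delta(3),3),\qquad R:=20p_N .$$

For large $N$ and small $\delta$, these points and $\mathcal T[0,3N+2]$ lie inside the ball $\mathcal B:=\{|X|\le R/2\}$. For $\alpha\in\{S,N,B\}$ define

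$$\psi_\alpha(X):=a_\alpha\Big(\frac{\sqrt{|X-T_\alpha|^2+\delta^4}}{4R}-1+\nu\Big).$$

On $\mathcal B$ we have $-a_\alpha\le\psi_\alpha\le-a_\alpha/2$.

The variables are $x=(X,v)$ with $v\in\mathbb R$. The constraints $g_0,\dots,g_{N-1}$ are given by (3.3), and

$$g_N:=z_N\vee\psi_N,\qquad g_B:=z_B\vee\psi_B,\qquad g_S:=\psi_S+av,\qquad h:=v/\delta,\qquad f:=-c_0h/\delta .$$

The problem is convex where violated: take $x^\circ$ with all $z_j=-\eta$ and $u=v=0$. It satisfies (B1) for the ball $E$ of radius $5R$ about $0$.

The objective can be absorbed into the multiplier of $h$. So we may take $f=0$ and the initial shift $\theta_h=-1/\delta$, all other initial shifts being zero.

Put $F_\alpha:=\nu a_\alpha^2/(4R)$, $K_S=K_N:=3\gamma a_B$ and $K_B:=1$. The numbers $F_S=F_N$ have order $a$, and $F_B$ has order $a^{1/3}$. We fix $N$ so large that $F_\alpha\ge100K_\alpha$ and that the comparisons in Step 5 hold. From now on, limits refer to $\delta\to0$.

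Let $U$ be the set of states in which

$$|\theta_h|\le1,\qquad|\theta_N-a|\le\tfrac{\nu a}2,\qquad\theta_{N-2},\theta_{N-1}\le\tfrac34\eta,\qquad|V-p_N|\le\varepsilon_0,$$

all other shifts vanish, and $x\in E$ is arbitrary. Here $V$ is the latest value from (M2), and $0<\varepsilon_0<|(1-\nu)a-\tau p_N|$.

A *round* starts in the initial state or in $U$. Its first iteration is called $S$ or $N$, respectively. It is followed by iteration $B$ and by the valley iterations $1,\dots,N-1$. We analyse them in this order. The factors by which $c$ grows are verified in Step 5, each from the iterations preceding it.

**Step 3: Iterations $S$, $N$ and $B$.** Let $\bar Q$ be the convex function obtained from $Q$ by replacing $g_j$ with $\bar g_j$ for $j<N$. By (3.4), $Q=\bar Q$ in iterations $S$ and $N$.

We first locate $v$. In iteration $S$, a stationary point is a global minimizer, and comparison with $(T_S,1)$ gives $v\to1$. In iterations $N$ and $B$, stationarity gives $v\,D_vQ\le0$, and hence $v=O(\delta)$. Now freeze $v$. In iteration $S$ we regard $av$ as the shift of $\psi_S$.

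In iteration $\alpha$ the shift of constraint $\alpha$ lies within $\nu a_\alpha/2$ of $a_\alpha$. Thus $Y_\alpha\ge\nu a_\alpha/2$ everywhere, and

$$Y_\alpha(X)^2-Y_\alpha(T_\alpha)^2\ge F_\alpha\,(|X-T_\alpha|-\delta^2).$$

The remaining terms of $\bar Q$ are convex, and their sum has a gradient of norm at most $K_\alpha$ at $T_\alpha$. Indeed, only $g_0$ and $g_B$ contribute for $\alpha=S,N$, and only $g_1$ contributes for $\alpha=B$. Consequently, *every stationary point of $\bar Q$ lies within $2\delta^2$ of $T_\alpha$.*

This settles iterations $S$ and $N$. After division by $\gamma_*$ or $\hat\gamma$, respectively, we have $\theta_0\to a_0$ and $\theta_B\to a_B$. One of $\theta_S,\theta_N$ lies in $[\nu a/(2\gamma),2\nu a]$, and all other inequality shifts vanish. The equation $D_vQ=0$ gives $\theta_h\to0$. These are the shifts of iteration $B$.

In iteration $B$, the functions $Q$ and $\bar Q$ agree outside $\mathcal T[1,7]$. By the italicized statement there is no stationary point outside this tube. Inside it, put $d:=|X-T_B|$ and

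$$\Xi:=\big(z-G^\delta(u)+(u-3)(G^\delta)'(u),\ u-3\big).$$

Then $D\sigma\,\Xi\ge0$ and $|\Xi-(X-T_B)|\le d/2$. Here $g_B=\psi_B$. The only other inequality terms that can be non-zero are $Y_0,\dots,Y_3\le1$, and $Dg_j\,\Xi\ge-|\Xi|$ for these. If $d\ge\delta^2$, it follows that

$$D_XQ\;\Xi\ge\frac{F_B}{2\sqrt2}\,d-12d>0 .$$

Hence $d<\delta^2$ at every stationary point. So $\sigma\to0$ and $g_j\to G_j(3)$ for $j<N$. Since $Y_S=0$ there, we also get $h=-\theta_h\to0$.

The new shifts satisfy $\theta_0\to b_0$, $\theta_1\to a_1$ and $\theta_B\to\nu a_B/\gamma_1$. All others, including $\theta_h$, are zero.

**Step 4: The valley iteration $k$, $1\le k\le N-1$.** We assume inductively that the iterate satisfies $u\to3k$, $\sigma\to0$ and $h\to0$, and that

$$\theta_k\to a_k,\qquad\theta_{k-1}\to b_{k-1},\qquad\theta_{k-2}\to\eta/(2\gamma_k)\quad(k\ge2).$$

All other shifts vanish, except for $\theta_B$ when $k=1$.

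Let $Q_0(X)$ be the function of Lemma 3.1, formed with (3.3) for all coordinates and with zero shifts for $N$ and $B$. Then $Q\ge h^2+Q_0$ everywhere, with equality near $\mathcal T[0,3N+2]$ for small $|v|$.

Write $b:=b_{k-1}$. On $[3k-1,3k+4]$ we have

$$q=(b+G_{k-1})^2+(a_k+G_k)^2+(G_{k+1}^+)^2,$$

and (V3) holds. We check (V1) with $u_*=3k+3$.

- On $[3k-1,3k+2]$, the last two terms have the constant sum $(a_k+p_k)^2$, and the first has a negative derivative.
- On $[3k+2,3k+3]$, the first two terms have negative derivatives and the third is constant.
- On $[3k+3,3k+4]$, we have $\frac12q'\ge\frac\eta2(b-\frac32\eta)-a_k\varepsilon>0$.

Furthermore, $q(3k)=(b-5\eta)^2+(a_k+p_k)^2$, while

$$r\ge(b-3\eta)^2+(a_k+p_k)^2,\qquad q(3k+4)\ge(b-\eta)^2+(a_k+p_k)^2-4a_k\varepsilon .$$

So (V2) holds for some $\ell>q(3k)$.

The current value of $Q$ tends to $q(3k)$. By Lemma 3.1, the level component lies over the tube, and $v=O(\delta)$ on it. Each of its stationary points has $v=0$ and satisfies $u\to3k+3$ and $\sigma\to0$.

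For $k\le N-2$ we obtain $Y_{k-1}\to\eta/2$, $Y_k\to a_k-5\eta$ and $Y_{k+1}\to p_{k+1}$. This is the induction hypothesis for $k+1$. For $k=N-1$ we obtain $Y_{N-2},Y_{N-1}\to\eta/2$ and $Y_N\to p_N$. In both cases $\theta_j+g_j<0$ for all other $j$.

**Step 5: The test (M3).** The values of $V$ produced in a round are as follows.

| Iteration | Value of $V$ | Factor |
|---|---|---|
| $S$ | $\to\infty$ | $\gamma_*$ |
| $N$ | $\to(1-\nu)a$ | $\hat\gamma$ |
| $B$ | in $[\nu a/(2\gamma),\,2\nu a]$ | $\gamma_*$ |
| $1$ | $\to\nu a_B/\gamma_*$ | $\gamma_*$ |
| $2$ | $\to p_3$ | $\gamma_*$ |
| $k\ge3$ | $\to p_{k+1}$ | $\gamma$ |

For $\tau=0$ all factors equal $\gamma$. Let $\tau>0$. The first two rows follow from $V_0=\infty$ and from the choice of $\hat\gamma$ and $\varepsilon_0$. The test is passed in iteration $B$ because $2\nu<\tau(1-\nu)$. It is passed in iterations $1$ and $2$ because $a\gg a_B\gg p_3$ for large $N$. Afterwards it fails because $p_{k+1}>p_k$. These are the factors used above, and no test ends in a tie.

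Steps 3–5 apply to any sequence $\delta\to0$ and any choice of starting states and stationary points. We can therefore fix $\delta$ such that every round ends in $U$, with strict inequalities, and all its iterates satisfy $\max_jg_j>1/150$. Each round increases $c$. This proves the theorem for the unperturbed data.

**Step 6: Perturbations.** Let $(\tilde f,\tilde h,\tilde g)\to(f,h,g)$ in $C^1(E)$. After absorbing $-c_0\tilde h/\delta$ into the multiplier, the remaining objective tends to $0$ in $C^1(E)$, and it is divided by $c_k\ge c_0$.

Suppose that each perturbed problem has a round which ends outside $U$, does not increase $c$, or contains an iterate with $\max_j\tilde g_j<1/200$. Pass to a subsequence along which its $N+1$ iterates and shifts converge, and its level components converge in the Hausdorff metric.

Stationarity is preserved in the limit. The limit of each level component is a connected subset of the limiting level set and contains the two consecutive iterates. Since there are no ties in (M3), the limit is a round of the unperturbed problem with the same factors. This contradicts the strict inequalities of Steps 4 and 5. □

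## 5 Concluding remarks

**Remark 5.1** Theorem 1.1 confirms, for the iteration (M1)–(M3), the separation proposed in [8]. On Example 4.2 the quadratic penalty method solves convex subproblems and is successful, while the multiplier method fails from every starting point. The cause is not a non-convex objective. By Proposition 2.3, any objective is admissible if, for instance, the constraints are convex and satisfy Slater's condition with equalities of full rank. What the EnMFCQ fails to control is the behaviour of $g_j$ for $j\notin J_+(x)$. □

**Remark 5.2** The problem in Theorem 1.1 has to depend on the parameters. For a fixed problem and $\tau=0$ we have $\limsup|\theta^k|\le\max_E|\Psi|/(\gamma-1)$. The proof of Lemma 2.2 then shows that all sufficiently large factors $\gamma$ are successful. □

**Remark 5.3** The restriction $x^{k+1}\in C_k$ covers every inner method that reaches a stationary point along a continuous descent path. It does not cover steps that leap over a ridge of $L_k$. If $L_k$ is minimized globally on $E$ and $\tau=0$, comparison with a feasible point gives $\gamma^2|\theta^{k+1}|^2\le|\theta^k|^2+O(1/c_k)$, and the method is successful by the argument of Lemma 2.2.

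Our valleys are very narrow and our dimensions are large. We make no claim about how often such failures occur in computations, and the smallest dimension in which Theorem 1.1 holds remains open. □

## References

[1] Bertsekas, D.P. (1982): Constrained optimization and Lagrange multiplier methods. Academic Press, New York.

[2] Birgin, E.G., De Marchi, A., Mehlitz, P. (2026): Elastically safeguarded augmented Lagrangian methods. arXiv:2607.02697.

[3] Birgin, E.G., Haeser, G., Maculan, N., Mallma Ramirez, L. (2024): On the global convergence of a general class of augmented Lagrangian methods. Preprint, Optimization Online.

[4] Birgin, E.G., Martínez, J.M. (2014): Practical augmented Lagrangian methods for constrained optimization. SIAM, Philadelphia.

[5] Birgin, E.G., Martínez, J.M. (2026): Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity. arXiv:2611.08404.

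[6] Bouza Allende, G., Guddat, J. (2013): A new regular multiplier embedding. Kybernetika 49, 236-257.

[7] Gfrerer, H., Guddat, J., Wacker, H.J., Zulehner, W. (1985): Pathfollowing methods for Kuhn-Tucker curves by an active index set strategy. Lecture Notes in Control and Information Sciences 66, Springer, 111-131.

[8] Guddat, J., Guerra, F., Nowack, D.: On the role of the Mangasarian-Fromovitz constraint qualification for penalty-, exact penalty- and Lagrange multiplier methods.

[9] Hestenes, M.R. (1969): Multiplier and gradient methods. JOTA 4, 303-320.

[10] Kanzow, C., Steck, D. (2017): An example comparing the standard and safeguarded augmented Lagrangian methods. Operations Research Letters 45, 598-603.

[11] Powell, M.J.D. (1969): A method for nonlinear constraints in minimization problems. In: Fletcher, R. (ed.) Optimization. Academic Press, 283-298.

[12] Rockafellar, R.T. (1974): Augmented Lagrange multiplier functions and duality in nonconvex programming. SIAM J. Control 12, 268-285.

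[13] Wächter, A., Biegler, L.T. (2000): Failure of global convergence for a class of interior point methods for nonlinear programming. Math. Programming 88, 565-574.

[14] Willems, J.C. (1972): Dissipative dynamical systems, part I: General theory. Arch. Rational Mech. Anal. 45, 321-351.
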